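# Exact Learning of Convex Polytopes over Small Grids in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification of convex concepts over $\{0,\ldots,n-1\}^d$ whose convex hull has at most $m$ vertices, with $d$ unbounded. For $n=2$ this is known to take polynomial time. Fix any $n\ge3$ and any selection of membership, equivalence, subset, superset and disjointness queries. Consider deterministic learners that know $m$ and write their hypotheses as lists of vertices. We prove that such a learner can run in polynomial time if and only if the selection includes superset queries and $\mathrm{P}=\mathrm{NP}$.

On the other hand, simply collecting counterexamples takes time $2^{O(n^2\log m\log d)}$. When $m\ge d$ and both $n$ and $\log m$ are at most a small power of $d$, we show for all $n\ge3$ that this exponent is optimal up to a constant factor in two settings. The lower bound is unconditional for vertex-list learners without superset queries. Assuming subexponentially secure pseudorandom functions, it also holds for learners that use membership queries and equivalence queries with arbitrary circuits.

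## 1 Introduction

A subset of the grid $X_n^d=\{0,\ldots,n-1\}^d$ is *convex* if it contains every grid point of its convex hull. Hegedűs [12] proposed to learn such a concept by finding the vertices of the hull, in time polynomial in $d$, $\log n$ and the number $m$ of vertices. He showed that the class $\mathrm{POLYTOPE}_n^d$ of convex concepts can be learned in this sense at two extremes. For fixed $d$, superset or disjointness queries suffice [12, Theorem 3.3]. For $n=2$, equivalence or superset queries suffice [12, Lemma 3.1]. He considered an efficient implementation unlikely when both parameters are unbounded.

This leaves the case of many attributes with a few values each, beginning with $n=3$. There is reason to hope for an efficient algorithm here. A standard sampling argument shows that a concept with $m$ vertices has only $2^{O(n^2\log m\log d)}$ elements. Hence the algorithm used for $n=2$, which queries the convex hull of the counterexamples seen so far, runs in quasi-polynomial time for every fixed $n$. In this paper we ask how far that algorithm can be improved.

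Without superset queries, it is optimal up to a constant factor in the exponent. Suppose that $n\ge3$, that $m\ge d$, and that $n$ and $\log m$ are at most a small power of $d$. We prove an unconditional lower bound of $2^{\Omega(n^2\log m\log d)}$ for learners that write their hypotheses as lists of points and use membership, equivalence, subset and disjointness queries. Assuming subexponentially secure pseudorandom functions, we obtain the same bound for membership and equivalence queries with arbitrary circuits as hypotheses. Both bounds come from one construction. It embeds any small circuit on $\Theta(n^2\log m\log d)$ inputs into a polytope whose other grid points the learner cannot find.

Superset queries behave differently. Given $m$, polynomially many of them, each a list of polynomial length, suffice for all $n$ and $d$. If $\mathrm P=\mathrm{NP}$, these queries can be computed efficiently. Conversely, for any fixed $n\ge3$, a deterministic polynomial-time learner using lists implies $\mathrm P=\mathrm{NP}$, even if it may use all five query types. Thus this learning problem has a quasi-polynomial algorithm, yet having a polynomial one is equivalent to $\mathrm P=\mathrm{NP}$. In particular, the result of [12] for $n=2$ does not extend to $n=3$ for equivalence queries, and it extends for superset queries exactly when $\mathrm P=\mathrm{NP}$.

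The closest earlier result is due to Long and Warmuth [15], who proved that polytopes given by their vertices are prediction-complete for P. That result does not confine the coordinates to a fixed grid and does not involve queries. Goyal and Rademacher [10] proved lower bounds for learning general convex bodies, with no bound on the number of vertices. With such a bound the VC-dimension is polynomial (see Kalmanovich and Kontorovich [14] for its order), so it cannot give superpolynomial lower bounds. We know of no earlier superpolynomial lower bound for learning $\mathrm{POLYTOPE}_n^d$ from equivalence or superset queries with $n$ fixed.

Several of our tools come from other learning problems. The unconditional bound is an adversary argument in the tradition of Angluin [4]. Angluin and Kharitonov [5] neutralized membership queries with unforgeable signatures, and we use hidden signs for a similar purpose. The use of products of graph colourings comes from Alekhnovich *et al.* [1]; see also Feldman [8] for DNF with membership queries. The superset algorithm uses the version-space sampling of Bshouty *et al.* [6], and Hellerstein *et al.* [13] give general results on turning query bounds into time bounds when $\mathrm P=\mathrm{NP}$. The main new ingredients are the polytopes of Sections 4 and 5.

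## 2 Preliminaries

Write $\mathrm{CH}(S)$ for the convex hull of $S$, and $\log$ for the binary logarithm. A *list* $h$ of grid points represents the concept $[h]=\mathrm{CH}(h)\cap X_n^d$. Lists may be empty and may contain redundant points, which can be removed by linear programming. The learner receives $n,d,m$ and must identify a target $c_t$ that is represented by some list of at most $m$ points.

We use the queries of Angluin [3]. A *membership* query asks whether $x\in c_t$; we regard it as a list of one point. An *equivalence*, *subset*, *superset* or *disjointness* query asks whether
$$[h]=c_t,\qquad [h]\subseteq c_t,\qquad [h]\supseteq c_t,\qquad [h]\cap c_t=\emptyset,$$
respectively. A negative answer to one of these four comes with a counterexample chosen by the teacher.

A learner is *proper* if all its hypotheses, including its output, are lists. This is the representation of $\mathrm{POLYTOPE}_n^d$ used in [12]. The *cost* of a run is the number of queries plus the total number of points in its lists. Running time includes the time to write out every hypothesis, so it is at least the cost. Bounds on cost and time refer to the worst case. A randomized learner must succeed with probability at least $2/3$ for every target and every teacher.

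For a constant $0<\delta\le1/100$, call $(n,d,m)$ *$\delta$-admissible* if
$$3\le n\le d^{\delta},\qquad d\le m\le 2^{d^{\delta}}.$$
Statements about admissible triples are made for all sufficiently large $d$, and implied constants may depend on $\delta$. For fixed $n\ge3$, the triple $(n,d,d)$ is admissible for all large $d$.

It is often convenient to translate the grid to $\Gamma^d$, where $\Gamma$ is an interval of $n$ integers containing $-1,0,1$.

## 3 Learning convex polytopes

We begin with the upper bounds. The first is a direct application of Maurey's sampling argument [16].

**Lemma 3.1.** *A concept with at most $m$ vertices has at most $m^{k}$ elements, where $k=\lceil 2n^2\ln(2d)\rceil$.*

**Proof:** An element $x$ is the mean of a probability distribution on the vertices. Average $k$ independent samples from this distribution. By Hoeffding's inequality, a given coordinate of the average differs from that of $x$ by at least $1/2$ with probability at most $2\exp(-k/(2(n-1)^2))<1/d$. So $x$ is the coordinatewise rounding of the average of some $k$-tuple of vertices. ∎

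**Corollary 3.2.** *For $m,d\ge2$, the class $\mathrm{POLYTOPE}_n^d$ is properly learnable in time $2^{O(n^2\log m\log d)}$ from equivalence queries alone, or from superset queries alone.*

**Proof:** Repeatedly query the list of all counterexamples received so far. It represents a subset of $c_t$, so every counterexample is a new element of $c_t$. ∎

Superset queries can be used more economically. A *halfspace test* asks whether $c_t\subseteq\{x : a\cdot x\le\theta\}$ and returns only *yes* or *no*. The next lemma is a variant of the incremental algorithm of [12], in which one superset query replaces the inspection of all facets.

**Lemma 3.3.** *With proper superset queries and halfspace tests, $\mathrm{POLYTOPE}_n^d$ is learnable in time $\mathrm{poly}(m,d,\log n)$.*

**Proof:** Maintain a list $V$ of vertices of $\mathrm{CH}(c_t)$, initially empty, and make a superset query with $V$. If the answer is *yes*, output $V$. Otherwise let $x$ be the counterexample. By linear programming, find an integer vector $a$ of polynomial length with $a\cdot x>a\cdot v$ for all $v\in V$. Put
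$$a'=n^da+(1,n,\ldots,n^{d-1}).$$
Then $a'\cdot x>a'\cdot v$ for all $v\in V$. Moreover, any $y\in X_n^d$ can be read off from the base-$n$ digits of $a'\cdot y \bmod n^d$.

Binary search with halfspace tests finds the maximum of $a'\cdot y$ over $c_t$, and hence the unique maximizer. This is a vertex outside $V$, and we add it to $V$. There are at most $m+1$ iterations. ∎

For fixed $d$, a halfspace can be converted into a short list [12, Lemma 3.4]. For unbounded $d$ this fails, since already the whole grid has $2^d$ vertices. We replace the halfspace by a sequence of short lists inside it.

**Theorem 3.4.** *There is a deterministic proper learner for $\mathrm{POLYTOPE}_n^d$ that uses only superset queries and has cost $\mathrm{poly}(m,d,\log n)$. If $\mathrm P=\mathrm{NP}$, it can be implemented in time $\mathrm{poly}(m,d,\log n)$.*

**Proof:** By Lemma 3.3, it suffices to simulate a test for a halfspace $H$ when $c_t\ne\emptyset$. Put $p=\lfloor d\log n\rfloor+1$ and use the procedure in Figure 1.

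```
(1) F <- the set of all m-tuples of grid points of H;
(2) while F is not empty do
(3)     choose a concatenation h of p members of F such that each
        grid point outside CH(h) lies in the hulls of fewer than
        3/4 of the members of F;
(4)     make a superset query with h;
(5)     if the answer is yes then return yes;
(6)     delete from F the tuples whose hull misses the counterexample;
(7) return no.
```

Figure 1: *Simulating a halfspace test by proper superset queries*

The choice in line (3) is possible. Indeed, take $p$ independent uniform members of $F$. A point lying in the hulls of at least half of the members of $F$ is missed with probability at most $2^{-p}<n^{-d}$. So some choice covers all such points.

Since $\mathrm{CH}(h)\subseteq H$, the answer *yes* is correct. If $c_t\subseteq H$, a tuple representing $c_t$ is never deleted, so the answer *no* is correct too. Initially $|F|\le n^{dm}$, and each counterexample leaves less than $3/4$ of $F$. Thus there are $O(md\log n)$ queries, each with $mp$ points.

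Now assume $\mathrm P=\mathrm{NP}$, so that the polynomial hierarchy collapses to P. Represent $F$ by $H$ and the counterexamples received. Membership in $F$ is decidable by linear programming, and nonemptiness of $F$ is in NP. Stockmeyer [18] showed that the number of witnesses of a polynomial-time predicate can be approximated within any fixed factor greater than one in deterministic polynomial time with a $\Sigma_2^p$ oracle. We therefore have a polynomial-time predicate "$x$ is popular" that is true if $x$ lies in at least $3/4$ of the hulls and false if it lies in fewer than half. As shown above, some $p$ members of $F$ cover all popular points. Finding them is a $\Sigma_2^p$ search problem, and so takes polynomial time. ∎

**Remark 3.5.** The learner need not know $m$ if $n=3$, or if a second query type is available. It tries the bounds $1,2,4,\ldots$, limits the resources of each attempt accordingly, and verifies the resulting irredundant list $V$. A superset query checks that $c_t\subseteq[V]$. Any other query type can then check that $V\subseteq c_t$.

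For $\Gamma=\{-1,0,1\}$, superset queries can do this as well. Given $v\in V$, let $h_v$ consist of $V\setminus\{v\}$ and, for each $j$ with $v_j\neq0$, a copy of $V$ with coordinate $j$ set to zero. A convex combination equal to $v$ uses only points that agree with $v$ on its support, so $v\notin[h_v]$. Now let $z\in[V]$ with $z\ne v$. If a convex combination for $z$ uses $v$, then $v$ agrees with $z$ on the support of $z$, and so $z_j=0\ne v_j$ for some $j$. Thus $z\in[h_v]$ whether or not $v$ is used. The superset query $h_v$ therefore fails exactly when $v\in c_t$.

## 4 Learning without superset queries

A section of a polytope may have far more vertices than the polytope itself. We first show how to confine the learner to a section, and then construct complicated sections.

Suppose $\{-q,\ldots,q\}\subseteq\Gamma$, where $q\ge1$. A *tagged set* is a set
$$W\subseteq\Gamma^D\times\{-q,\ldots,q\}^t$$
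containing at least one point $(y,r)$ whose *tag* $r$ is nonzero. Its *core* is the convex concept
$$Z=\{y\in\Gamma^D : (y,0)\in\mathrm{CH}(W)\}.$$
Let $T\ge1$ and $d\ge D+tT$. For $\sigma\in\{-1,1\}^T$, define an injective linear map into $\mathbb R^d$ by
$$L_\sigma(y,r)=(y,\sigma_1r,\ldots,\sigma_Tr,0,\ldots,0).$$
Put $c_\sigma=[L_\sigma(W)]$ and $Z^0=Z\times\{0\}\subseteq\Gamma^d$. The concept $c_\sigma$ has at most $|W|$ vertices and strictly contains $Z^0$. The two concepts agree on all points of the form $(y,0)$.

Call $\sigma$ *quiet* for a list $h$ if $[h]\cap c_\sigma=[h]\cap Z^0$.

**Lemma 4.1.**

*(i) For any fixed lists with at most $S$ points in total, a uniform $\sigma$ is quiet for all of them with probability at least $1-2tS\exp(-T/(2n^2))$.*

*(ii) Suppose $\sigma$ is quiet for $h$. Then $[h]\ne c_\sigma$. Moreover, every answer to a query with $h$ that is correct for $Z^0$ is also correct for $c_\sigma$, except possibly a "yes" to an equivalence or superset query.*

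**Proof:** (i) Let $\pi_j$ be the projection onto the $T$ copies of tag coordinate $j$. A point $x\in c_\sigma\setminus Z^0$ has the form $L_\sigma(y,r)$, where $r$ is a nonzero integer vector. Hence for some $j$,
$$|\sigma\cdot\pi_j(x)|=T|r_j|\ge T.$$
If $x\in\mathrm{CH}(h)$, then $|\sigma\cdot\pi_j(v)|\ge T$ for some $v\in h$. The coordinates of $v$ have absolute value at most $n$. For fixed $v$ and $j$, Hoeffding's inequality bounds the probability of this event by $2\exp(-T/(2n^2))$. Sum over $v$ and $j$.

(ii) If $[h]=c_\sigma$, quietness gives $c_\sigma\subseteq Z^0$, a contradiction. Correctness of answers to membership, subset and disjointness queries depends only on the intersection of the target with $[h]$. The same holds for negative counterexamples to equivalence queries. Positive counterexamples remain correct because $Z^0\subseteq c_\sigma$. ∎

We next show that a core can describe the accepted inputs of a circuit. By Lemma 3.1, the number of input bits below is the largest possible, up to a constant factor.

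**Theorem 4.2.** *For every $\delta$-admissible triple there are an integer $K$ with*
$$\frac{\delta}{400}\,n^2\log m\log d\le K\le d^{4\delta}$$
*and an injection $\mathrm{enc}:\{0,1\}^K\to\{0,1\}^D$ with $D\le d^{4\delta}$, computable and invertible in polynomial time, with the following property. For every Boolean circuit $f$ on $K$ inputs of size at most $d^{1/10}$, there is a tagged set $W$ with $|W|\le m$ and $t\le d^{1/5}$ whose core is $\mathrm{enc}(f^{-1}(1))$.*

**Proof:** Let $q=\lfloor(n-1)/2\rfloor$ and $\Gamma=\{-q,\ldots,n-1-q\}$. Put
$$s=\max\{1,\lfloor q^2/3\rfloor\},\qquad \ell=\lfloor\tfrac12\log m\rfloor,\qquad \lambda=\lfloor\delta\log d\rfloor,$$
$$b=s2^\lambda,\qquad D=\ell b,\qquad K=s\ell\lambda.$$
We have $s\ge q^2/4\ge n^2/64$, $b\le d^{3\delta}$ and $K\le D\le d^{4\delta}$. The bounds on $K$ follow.

To define $\mathrm{enc}(x)$, split $x$ into $s\ell$ words of $\lambda$ bits, and replace each word by the corresponding unit vector of length $2^\lambda$. The result consists of $\ell$ blocks of length $b$, each containing $s$ ones.

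*Step 1: a small polytope containing all encodings.* By [2], there is a multiset $U\subseteq\{-1,1\}^b$ of size $O(b^2)$ such that the coordinates of a uniform $u\in U$ are unbiased and four-wise independent. For $a\in\mathbb R^b$ we then have $\mathbb E(a\cdot u)^2=\|a\|_2^2$ and $\mathbb E(a\cdot u)^4\le3\|a\|_2^4$. Hölder's inequality gives $\mathbb E|a\cdot u|\ge\|a\|_2/\sqrt3$.

The convex set
$$\{\,\mathbb E[\theta(u)\,qu] : \theta:U\to[-1,1]\,\}$$
has support function $q\,\mathbb E|a\cdot u|$, so it contains the Euclidean ball of radius $q/\sqrt3$. For $q\ge2$, it therefore contains every 0/1 vector with $s$ ones. This also holds for $q=1$, where $s=1$: the choice $\theta(u)=u_i$ gives the $i$-th unit vector.

Define
$$B=\{(q\tau_1u,\ldots,q\tau_\ell u) : u\in U,\ \tau\in\{-1,1\}^\ell\}.$$
Given $x$, choose a function $\theta_j$ representing block $j$ of $\mathrm{enc}(x)$, for each $j$. Draw $u$ uniformly, and then draw signs $\tau_j$ with conditional means $\theta_j(u)$. The resulting point of $B$ has mean $\mathrm{enc}(x)$. Thus $\mathrm{CH}(B)$ contains all encodings.

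*Step 2: a linear system for the circuit.* We use the standard translation of circuits into linear programs (see [19]). Checking and decoding an encoding takes $O(D^2)$ gates. So $\mathrm{enc}(f^{-1}(1))$ is the accepted set of a circuit with $O(d^{1/10})$ AND and NOT gates. We may assume that the two inputs of each AND gate are distinct wires.

Introduce one variable in $[0,1]$ for each wire, and three slack variables in $[0,1]$ for each AND gate. Impose the following equations:

- $y_i-z=0$ for the $i$-th input wire $z$;
- $z+z'-1=0$ for a gate $z=\neg z'$;
- $z+\xi-z'=0$, $\ z+\xi'-z''=0$ and $z'+z''+\xi''-z-1=0$ for a gate $z=z'\wedge z''$ with slacks $\xi,\xi',\xi''$;
- $z-1=0$ for the output wire $z$.

If $y$ is an integer vector, the first equations force it to be Boolean. The gate equations then force every wire to take its Boolean value, and for these values suitable slacks exist. Hence, for integer $y$, the system is solvable exactly when $y\in\mathrm{enc}(f^{-1}(1))$.

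Write the system as
$$Ay+\sum_{j=1}^M z_ja_j+a_{M+1}=0,\qquad z\in[0,1]^M. \tag{1}$$
It has $N$ equations, where $M,N=O(d^{1/10})$. Each $a_j$ lies in $\{-1,0,1\}^N$, and each row of $A$ is zero or a unit vector.

*Step 3: enforcing the system by tags.* For each triple
$$(w,j,\beta)\in B\times\{0,\ldots,M+1\}\times\{0,1\},$$
put into $W$ the point $w$ with a tag in two parts. The first part consists of the vectors
$$(\mathbf 1_{j=i}-\mathbf 1_{j=0})\,(1,w),\qquad i=1,\ldots,M+1.$$
The second part is $Aw$ if $j=0$, is $\beta a_j$ if $1\le j\le M$, and is $a_{M+1}$ if $j=M+1$. All tags are nonzero and have entries in $\{-q,\ldots,q\}$.

Suppose a distribution on the triples gives mean $(y,0)$. The first part of the tag implies, for $i=0,\ldots,M+1$, that
$$\Pr[j=i]=\frac1{M+2},\qquad \mathbb E[w\mid j=i]=y.$$
Put $z_i=\mathbb E[\beta\mid j=i]$. The mean of the second part is then the left side of (1) divided by $M+2$. So (1) is solvable, and if $y$ is integral it lies in $\mathrm{enc}(f^{-1}(1))$.

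Conversely, let $y\in\mathrm{enc}(f^{-1}(1))$ and let $z$ solve (1). Draw $w\in B$ with mean $y$, using Step 1. Independently draw $j$ uniformly, and for $1\le j\le M$ draw $\beta$ with mean $z_j$. The resulting point of $W$ has mean $(y,0)$. So the core is as claimed.

Finally, since $m\ge d$,
$$|W|\le2^{\ell+1}|U|(M+2)=O(\sqrt m\,d^{6\delta+1/10})\le m,$$
and $t=(M+1)(D+1)+N\le d^{1/5}$. ∎

We use these tagged sets with $T=\lceil\sqrt d\,\rceil$, so that $D+tT\le d$. For $S\le2^K$, the exceptional probability in Lemma 4.1(i) is at most
$$2d\cdot2^{d^{0.04}}\exp(-d^{0.48}/2)<1/10. \tag{2}$$

**Theorem 4.3.** *For $(1/100)$-admissible triples, every proper learner that uses only membership, equivalence, subset and disjointness queries has cost $2^{\Omega(n^2\log m\log d)}$. This holds even for randomized learners with unlimited computation.*

**Proof:** Apply Theorem 4.2 with $f\equiv1$. Then $Z^0$ consists of $2^K$ Boolean points. All of them are vertices of its hull, so every list representing $Z^0$ has at least $2^K$ points.

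Suppose a learner has cost at most $S<2^K$. Fix a rule for answering queries correctly for $Z^0$. Let the teacher for $c_\sigma$ follow this rule whenever the resulting answer is correct for $c_\sigma$.

Fix the learner's random bits. Run it against the rule for $Z^0$, cutting the run off before its cost exceeds $S$. This run does not depend on $\sigma$, and none of its equivalence queries receives *yes*. By (2), a uniform $\sigma$ is quiet for all its lists with probability more than $9/10$. For such $\sigma$, Lemma 4.1(ii) shows that the run against the teacher for $c_\sigma$ is the same, and that it does not output $c_\sigma$.

Averaging over the random bits, we find a target $c_\sigma$ on which the success probability is less than $1/10$. This is a contradiction. ∎

We now drop the restriction to lists. Consider a keyed family of functions $F:\{0,1\}^\kappa\to\{0,1\}$ with circuits of size $\kappa^{O(1)}$. Call it an *$R$-secure pseudorandom family* if, for large $\kappa$, no oracle circuit of size $R(\kappa)$ distinguishes a random member from a random function with advantage $1/2$. One-way functions secure against polynomial-size circuits yield a family that is $R$-secure for every polynomial $R$ [9, 11].

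**Theorem 4.4.** *Consider randomized learners that use membership and equivalence queries, and whose hypotheses and output are arbitrary Boolean circuits.*

*(i) If some pseudorandom family is $R$-secure for every polynomial $R$, then for every fixed $n\ge3$ no such learner runs in time $\mathrm{poly}(m,d)$.*

*(ii) If some pseudorandom family is $2^{\kappa^\varepsilon}$-secure, where $0<\varepsilon\le1$, then there is $\delta>0$ such that every such learner needs time $2^{\Omega(n^2\log m\log d)}$ on $\delta$-admissible triples.*

**Proof:** We use the learner to recognize compressible truth tables, as in the argument of Razborov and Rudich [17]. Choose $\eta>0$ so that for $\kappa=\lceil d^\eta\rceil$ the family has circuits of size at most $d^{1/11}$. Choose $\delta\le1/100$ with $5\delta\le\eta\varepsilon$, taking $\varepsilon=1$ in case (i). Then $K\le\kappa$.

Suppose a learner runs in time at most $S=2^{J-1}$, where $4\le J\le K$. Given an oracle $F$, define $f(x)=F(x_1\cdots x_J0\cdots0)$ for $x\in\{0,1\}^K$, and put $Z^0=\mathrm{enc}(f^{-1}(1))\times\{0\}$. The *test points* are the $2^J$ points $(\mathrm{enc}(x),0)$ with $x_{J+1}=\cdots=x_K=0$.

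Our distinguisher runs the learner for at most $S$ steps and answers membership queries according to $Z^0$. It accepts as soon as a hypothesis or the output agrees with $Z^0$ on all test points. It answers any other equivalence query with the first test point of disagreement. If the run ends without acceptance, it rejects. Its size is $(2^Jd)^{O(1)}$.

There are fewer than $2^{S+1}$ hypotheses with at most $S$ bits. So a random function is accepted with probability at most $2^{S+1-2^J}<1/100$.

If $F$ belongs to the family, Theorem 4.2 applies to $f$. The counterexamples are test points, so they are correct for every $c_\sigma$. By (2), all membership answers are also correct for a uniform $c_\sigma$ with probability more than $9/10$. Use the teacher that follows the simulated answers whenever they are correct. If they all are, rejection means that the learner fails, because a correct output agrees with $Z^0$ on the test points. So the acceptance probability is at least $2/3-1/10$. The advantage exceeds $1/2$, and the random bits can be fixed to preserve it.

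For (i), take $m=d$. A polynomial-time learner allows $J=O(\log d)\le K$, and the distinguisher has size polynomial in $\kappa$. For (ii), take $J=K$. The distinguisher then has size $2^{O(d^{4\delta})}\le2^{\kappa^\varepsilon}$. Both contradict security. ∎

## 5 Learning with superset queries

By Theorem 3.4, the cost bound of Theorem 4.3 cannot hold when superset queries are allowed. The learner can leave the core by writing a short list whose hull contains it. We now construct cores for which such a list exists but is hard to find. We use Zuckerman's derandomization of a theorem of Feige and Kilian [7].

**Theorem 5.1.** [20] *For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of a graph on $g$ vertices within a factor $g^{1-\varepsilon}$.*

Fix $n\ge3$, and take $\Gamma=\{-1,0,\ldots,n-2\}$ and $q=1$. Let $G$ be a graph on $\{1,\ldots,g\}$, where $g\ge2$, and orient its edges arbitrarily. A *block* has one coordinate for each edge, and one for each pair $(i,j)$ with $1\le i\le g$ and $1\le j\le n-2$.

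For a vertex $i$ and a residue $a\in\mathbb Z_{n-1}=\{0,\ldots,n-2\}$, define a block $\varphi(i,a)$ as follows.

- Coordinate $(i,j)$ is $1$ if $a=0$, is $-1$ if $a=j$, and is $0$ otherwise.
- The coordinate of an edge leaving $i$ is $n-2$ if $a=0$, and is $-1$ otherwise.
- The coordinate of an edge entering $i$ is $-1$ if $a=0$, is $1$ if $a=1$, and is $0$ otherwise.
- All other coordinates are zero.

Checking each kind of coordinate gives
$$\sum_{a\in\mathbb Z_{n-1}}\varphi(i,a)=0. \tag{3}$$
Let $\Phi$ consist of the zero block and all the blocks $\varphi(i,a)$.

Put $L=\lceil\log g\rceil$ and $U=\mathbb Z_{n-1}^L$. Give the vertices distinct labels in $\{0,1\}^L$. For $u\in U$, let $u(i)$ be the inner product of $u$ with the label of $i$, modulo $n-1$. The difference of two distinct labels has an entry $\pm1$. So for uniform $u$ and $i\ne i'$, the residue $u(i)-u(i')$ is uniform.

The next lemma builds a tagged set from a colouring, in such a way that the core does not depend on the colouring.

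**Lemma 5.2.** *If $G$ is $\gamma$-colourable, then for every $k\ge1$ there is a tagged set with core $\Phi^k$, tag length $t=|U|-1$, and at most $\gamma^k(n-1)^k|U|$ points.*

**Proof:** Fix a colouring. For a colour class $I$, for $u\in U$ and for $\tau\in\mathbb Z_{n-1}$, put
$$\psi(I,u,\tau)=\sum_{i\in I}\varphi(i,u(i)+\tau).$$
Since $I$ is independent, the summands have disjoint supports. Hence all coordinates lie in $\Gamma$.

Let $\rho$ map $U$ bijectively onto the $t$ unit vectors of $\mathbb R^t$ together with $(-1,\ldots,-1)$. As in the Cayley embedding of a Minkowski sum, these tags fix the weights: $\mathbb E\rho(u)=0$ exactly when $u$ is uniform. Let $W$ consist of all points
$$\big(\psi(I_1,u,\tau_1),\ldots,\psi(I_k,u,\tau_k),\rho(u)\big).$$
The size bound is immediate.

To obtain a given point of $\Phi^k$ as a mean, draw $u$ uniformly and treat the blocks separately. For a block $\varphi(i,a)$, take the class containing $i$ and set $\tau=a-u(i)$. For every other vertex $i'$ of this class, $u(i')+\tau$ is uniform, so its mean contribution is zero by (3). For a zero block, take any class and an independent uniform $\tau$. Thus the core contains $\Phi^k$.

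Conversely, consider a distribution on the parameters that gives mean $(y,0)$ with $y$ integral. Then $u$ is uniform. Fix one block, with parameters $I$ and $\tau$, and put
$$p_{i,a}=\Pr[\,i\in I\text{ and }u(i)+\tau=a\,].$$
This block of $y$ equals $\sum_{i,a}p_{i,a}\varphi(i,a)$. Its coordinate $(i,j)$ is $p_{i,0}-p_{i,j}$, which must be an integer. So for each $i$, either all the $p_{i,a}$ are equal or one of them is $1$. In the first case $i$ contributes zero, by (3). The second case cannot occur for two vertices $i\ne i'$, since $u(i)-u(i')$ would then be constant. Hence the block lies in $\Phi$. ∎

**Lemma 5.3.** *Let $h$ be a list of at most $S$ grid points whose hull contains $\Phi^k\times\{0\}$. From $h$ one can compute in polynomial time a colouring of $G$ with at most $1+S^{1/k}\ln g$ colours.*

**Proof:** For $v\in h$ and $1\le j\le k$, let $I_j(v)$ be the set of vertices $i$ such that block $j$ of $v$ has value $n-2$ on all edges leaving $i$ and value $-1$ on all edges entering $i$. This set is independent.

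Write $(\varphi(i_1,0),\ldots,\varphi(i_k,0),0)$ as a convex combination of $h$, and let $v$ have positive weight. The values $-1$ and $n-2$ are the endpoints of $\Gamma$, so $v$ agrees with this point wherever the point takes one of them. Thus $i_j\in I_j(v)$ for all $j$. The products $I_1(v)\times\cdots\times I_k(v)$ therefore cover all $k$-tuples of vertices.

For any set $A$ of vertices, one of these products contains at least $|A|^k/S$ tuples from $A^k$. One of its factors then contains at least $|A|/S^{1/k}$ elements of $A$. Repeatedly give a new colour to the uncoloured vertices of the set $I_j(v)$ that has the most of them. At most $1+S^{1/k}\ln g$ steps are needed. ∎

**Theorem 5.4.** *Fix $n\ge3$. If a deterministic proper learner for $\mathrm{POLYTOPE}_n^d$ runs in time $\mathrm{poly}(m,d)$ using membership, equivalence, subset, superset and disjointness queries, then $\mathrm P=\mathrm{NP}$.*

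**Proof:** Let the running time be at most $(md)^C$, where $C\ge1$ is an integer. Fix the constants $\alpha=\lceil\log n\rceil+3$ and $k=8\alpha C$. Given a graph $G$ on $g$ vertices, put $d=g^\alpha$ and $T=g$. The $k$ blocks have $D\le k(gn+g^2)$ coordinates, and $|U|\le ng^{\log n}$. So for large $g$,
$$D+tT\le d,\qquad (n-1)^k|U|\le g^\alpha.$$

The set $Z^0=\Phi^k\times\{0\}$ has polynomial size and can be listed from $G$. For each $\gamma=1,\ldots,g$, run the learner with the bound $m_\gamma=\gamma^kg^\alpha$ for at most $S_\gamma=(m_\gamma d)^C$ steps. Answer as follows.

- Answer a membership query according to $Z^0$.
- For a subset query, return a listed point outside $Z^0$ if there is one. Otherwise answer *yes*.
- For a disjointness query $h$, return a point of $Z^0\cap\mathrm{CH}(h)$ if there is one. Otherwise answer *yes*.
- For an equivalence or superset query $h$, return a point of $Z^0\setminus\mathrm{CH}(h)$ if there is one. Otherwise *stop with $h$* and apply Lemma 5.3.

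All these answers are correct for the convex concept $Z^0$. Using linear programming, the simulations take polynomial time.

We claim that the run with $\gamma=\chi(G)$ stops with a list. Suppose it does not, and take the tagged set of Lemma 5.2. Since $tS_\gamma$ is polynomial in $g$ and $T=g$, Lemma 4.1(i) gives, for large $g$, a vector $\sigma$ that is quiet for every list in the run. No equivalence or superset query was answered *yes*. By Lemma 4.1(ii), this is a legitimate run for $c_\sigma$, and it does not output $c_\sigma$ within $S_\gamma$ steps. But $c_\sigma$ has at most $m_\gamma$ vertices. This contradicts the guarantee of the learner and proves the claim.

Since $S_\gamma^{1/k}=\gamma^Cg^{1/4}$, we obtain a colouring with at most $1+\chi(G)^Cg^{1/4}\ln g$ colours. Output the best colouring found, including the trivial one with $g$ colours. If $\chi(G)\ge g^{1/(4C)}$, the trivial colouring is within a factor $g^{1-1/(4C)}$ of the optimum. Otherwise, for large $g$, the number of colours is at most
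$$1+g^{1/2}\ln g\le g^{1-1/(4C)}.$$
Theorem 5.1 now gives $\mathrm P=\mathrm{NP}$. ∎

**Corollary 5.5.** *Fix $n\ge3$ and a set $Q$ of query types among membership, equivalence, subset, superset and disjointness. There is a deterministic proper learner for $\mathrm{POLYTOPE}_n^d$ that is given $m$, uses only queries from $Q$, and runs in time $\mathrm{poly}(m,d)$ if and only if $Q$ contains superset queries and $\mathrm P=\mathrm{NP}$. For $n=3$ the same holds for learners that are not given $m$.*

**Proof:** Necessity follows from Theorem 4.3 with $m=d$ and from Theorem 5.4. Sufficiency follows from Theorem 3.4 and Remark 3.5. ∎

## 6 Discussion and open problems

A third value lets a grid point lie strictly between two others. Our constructions use this to make tags cancel, so that the learner sees a section of the target and none of its vertices. For $n=2$ every positive example is a vertex, and nothing can be hidden in this way.

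Corollary 3.2 and Theorem 5.4 do not combine into a quasi-polynomial algorithm for NP. On the instances of Theorem 5.4, the learner of Corollary 3.2 merely collects the vertices of the core, which gives no useful colouring. Only a faster learner is forced to compress them.

The representation of hypotheses is essential in Theorem 5.4. If superset queries may be either lists or halfspaces, Lemma 3.3 gives a polynomial-time algorithm for all $n$ and $d$. Thus the conversion of halfspaces into lists, a technical step in [12], is the real obstacle for superset queries in unbounded dimension. Also, Theorem 4.3 bounds the total length of the interaction, not the bare number of queries when lists of any length are free.

Three questions remain. First, is $2^{\Omega(\log m\log d)}$ time necessary for $n=3$ when proper superset queries are allowed, under a standard assumption? Theorem 5.4 excludes only polynomial time. Second, what is the optimal cost without superset queries outside the admissible range? We have not tried to optimize the exponent $1/100$, but the bound must change form once $n^2\log m$ is much larger than $d$. Third, for $n\ge4$, do superset queries alone achieve polynomial cost when no bound on the number of vertices is given?

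## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans and T. Pitassi, "The Complexity of Properly Learning Simple Concept Classes", *Journal of Computer and System Sciences* **74** (2008) 16–34.

[2] N. Alon, L. Babai and A. Itai, "A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem", *Journal of Algorithms* **7** (1986) 567–583.

[3] D. Angluin, "Queries and Concept Learning", *Machine Learning* **2** (1988) 319–342.

[4] D. Angluin, "Negative Results for Equivalence Queries", *Machine Learning* **5** (1990) 121–150.

[5] D. Angluin and M. Kharitonov, "When Won't Membership Queries Help?", *Journal of Computer and System Sciences* **50** (1995) 336–355.

[6] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon, "Oracles and Queries That Are Sufficient for Exact Learning", *Journal of Computer and System Sciences* **52** (1996) 421–433.

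[7] U. Feige and J. Kilian, "Zero Knowledge and the Chromatic Number", *Journal of Computer and System Sciences* **57** (1998) 187–199.

[8] V. Feldman, "Hardness of Approximate Two-Level Logic Minimization and PAC Learning with Membership Queries", *Journal of Computer and System Sciences* **75** (2009) 13–26.

[9] O. Goldreich, S. Goldwasser and S. Micali, "How to Construct Random Functions", *Journal of the ACM* **33** (1986) 792–807.

[10] N. Goyal and L. Rademacher, "Learning Convex Bodies Is Hard", arXiv:0904.1227, 2009.

[11] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, "A Pseudorandom Generator from Any One-Way Function", *SIAM Journal on Computing* **28** (1999) 1364–1396.

[12] T. Hegedűs, "Geometrical Concept Learning and Convex Polytopes", in: *Proceedings of the 7th Annual ACM Conference on Computational Learning Theory (COLT'94)*, ACM Press, 1994.

[13] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, "How Many Queries Are Needed to Learn?", *Journal of the ACM* **43** (1996) 840–862.

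[14] D. Kalmanovich and A. Kontorovich, "The VC-Dimension of Vertex-Bounded Polytopes", arXiv:2612.18511, 2026.

[15] P. M. Long and M. K. Warmuth, "Composite Geometric Concepts and Polynomial Predictability", *Information and Computation* **113** (1994) 230–252.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.

[17] A. A. Razborov and S. Rudich, "Natural Proofs", *Journal of Computer and System Sciences* **55** (1997) 24–35.

[18] L. Stockmeyer, "On Approximation Algorithms for #P", *SIAM Journal on Computing* **14** (1985) 849–861.

[19] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs", *Journal of Computer and System Sciences* **43** (1991) 441–466.

[20] D. Zuckerman, "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number", *Theory of Computing* **3** (2007) 103–128.
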